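# The Cost of a Redundant Score in Mass-Imputation with Matching Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an extra score is harmless in Double Score Matching (DSM) once the propensity model is correct. It is not when the extra score nearly repeats one already in use. If the two DSM indices form an angle with small sine $w$, matching to $M$ of $n$ donors has a bias of order $\log L/L$, where $L=nw/(M+1)$. We find the constant. When the limiting indices are parallel and $M$ is fixed, DSM is root-$n$ consistent with known scores, but with estimated scores it converges at rate $\log n/\sqrt n$ to a heavy-tailed law. A redundant third score is worse, and requires no alignment of the indices. Adding a second *correctly specified* propensity model to DSM generically makes it *inconsistent*, and we derive its random limit. In both cases the coverage of the de-biased wild bootstrap interval tends to zero. Orthogonalizing the indices removes both biases.

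## 1. Introduction

This paper studies the bias caused by matching on a redundant score. Double Score Matching imputes outcomes from the nearest neighbors in a propensity score and a prognostic score (Long, Hsu, & Li, 2012; Leacy & Stuart, 2014). Its double robustness rests on a lemma of Antonelli, Cefalu, Palmer, and Agniel (2018): a valid balance score remains valid when any other function of the covariates is placed next to it. Kalay (2021) applies DSM to nonprobability samples. That paper divides each score by its standard deviation, states a root-$n$ rate whenever one model is correct, and builds wild bootstrap intervals around a de-biased estimator.

The lemma concerns exact matches, and a nearly redundant score is particularly hard to match on. When two scores almost agree, the donors lie in a thin layer. Crossing the layer costs little in matching distance, but it changes the covariates by an amount of order one. Donors in the middle of the layer are then used more than their share. Estimation error gives the layer a thickness of order $n^{-1/2}$, and we show that this has two consequences.

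With two scores, the bias exceeds the sampling error (Theorem 2). This gives a smooth counterexample to Theorems 1 and 2 of Kalay (2021) as stated. With a third score that repeats one of the first two, the layer is as thick as the distance between neighbors in the plane. The bias then does not vanish at all (Theorem 3). Two nested, correct propensity models are enough to produce this case.

The proposal to match on several candidate models is due to Yang and Zhang (2023). Their limit theory assumes that the limiting score vector has a density on a convex set, which excludes redundancy. They also use a sieve bias correction, which we do not analyze. Zeng et al. (2026) extend DSM to complex surveys. Aikens, Greaves, and Baiocchi (2020) vary the correlation between the two scores in simulations. For one score, Abadie and Imbens (2016) show that estimating it cannot increase the asymptotic variance of the average treatment effect estimator. Here estimation is the source of the failure.

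Our bias calculation starts from the cancellation over spheres in Abadie and Imbens (2006, Theorem 2). Viel, Truquet, and Yamane (2025) obtain the order $(M/n)^{2/l}$ in dimension $l\ge2$ for densities bounded below, and an exact constant when the recipients stay away from the boundary. Liu, Li, and Wu (2026) obtain the corresponding order for single-donor mass-imputation. Viel (2026) gives upper bounds for vanishing densities and lower-dimensional supports. These rates concern a fixed distribution of the matching variables, and they suggest a negligible bias for up to three scores. We need an expansion that is uniform as this distribution collapses. With two scores, its leading term comes from the boundary.

Section 2 derives that expansion. Section 3 treats estimated scores and gives a remedy. Section 4 works out two examples, and Section 5 concludes. The Appendix contains the proofs.

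## 2. Mass Imputation with Nearly Parallel Scores

Let $Q$ be the population law of the covariates $x\in\mathbb R^k$, with $k\ge3$. Let $m(x)=E[y|x]$ and $\mu=\int m\,dQ$. With $\pi^A$ the propensity score, the donors have covariate law $dP=\pi^A dQ/\int\pi^A dQ$. Put $r=dQ/dP$.

**Assumption 1.** The support is $\mathbb X=\{\Phi\le0\}$, where $\Phi$ is smooth and strongly convex on $\mathbb R^k$ and $\min\Phi=-1$. The density of $Q$, $\pi^A$ and $m$ are restrictions of smooth functions to $\mathbb X$, and the first two are positive on $\mathbb X$. The outcome is bounded.

**Assumption 2.** The nonprobability sample $S_A$ consists of $n$ i.i.d. pairs $(x_j,y_j)$ with $x_j\sim P$ and $E[y_j|x_j]=m(x_j)$. The probability sample $S_B$ is independent of $S_A$ and consists of $N_B\asymp n$ i.i.d. pairs $(x_i,d_i)$. The weights are bounded and bounded away from zero, and $E[d\,\psi(x)]=E[d]\int\psi\,dQ$ for bounded $\psi$.

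Throughout, smooth means $C^\infty$, $1\le M<n$, and $\epsilon_n=\sqrt{\log n/n}$. Constants $c,C>0$ do not depend on $n$, $M$ or the score parameters.

### 2.1. Double Score Matching

The working scores are $f(x)=\Lambda(a_0+a^\top x)$ and $g(x)=\beta_0+\beta^\top x$. The link $\Lambda$ is smooth with $\Lambda'>0$, so matching on probabilities and on logits are both covered. Divide each score by its standard deviation. Up to a shift and a common factor, which do not affect the matches, the result is

$$Z_\theta(x)=\big(f_\gamma(x),\,b^\top x\big),\qquad f_\gamma(x)=\tau\Lambda(a_0+a^\top x).\tag{1}$$

Here $b=\beta/|\beta|$, $\tau=\mathrm{SD}(b^\top x)/\mathrm{SD}(f)$, $\gamma=(\tau,a_0,a)$ and $\theta=(\gamma,b)$. We let $\gamma$ range over a compact set on which $\tau>0$ and $a\neq0$.

For any score vector $Z_\theta$, let $\hat y_\theta(x)$ be the mean outcome of the $M$ donors whose scores are nearest to $Z_\theta(x)$ in Euclidean distance. Ties are broken by index. With $\hat N=\sum_{S_B}d_i$, define

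$$\hat\mu(\theta)=\frac1{\hat N}\sum_{i\in S_B}d_i\,\hat y_\theta(x_i),\qquad \bar\mu(\theta)=E\int\hat y_\theta\,dQ .$$

Let $\bar K_j$ be the total weight of the recipients matched to donor $j$. The de-biased estimator is

$$\hat\mu^d=\hat\mu(\hat\theta)-\hat B_M,\qquad \hat B_M=\frac1{\hat N}\Big\{\sum_{j\in S_A}\frac{\bar K_j}M\hat g(x_j)-\sum_{i\in S_B}d_i\hat g(x_i)\Big\}.$$

The wild bootstrap interval (Otsu & Rai, 2017; Kalay, 2021) subtracts from $\hat\mu^d$ two fixed conditional quantiles of

$$\hat q=\frac1{\hat N}\Big\{\sum_{j\in S_A}\eta_j\frac{\bar K_j}{M}\big(y_j-\hat g(x_j)\big)+\sum_{i\in S_B}\eta_id_i\big(\hat g(x_i)-\hat\mu^d\big)\Big\}.$$

The multipliers $\eta$ are independent with mean zero and variance one.

### 2.2. Asymptotic Results

Let $\Pi$ be a $k\times l$ matrix with orthonormal columns, and put

$$h(z)=-\min\{\Phi(x):\Pi^\top x=z\},\qquad D=\{h\ge0\},\qquad \nu=(k-l)/2 .$$

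Let $p_\Pi$ be the density of $\Pi^\top x$ under $P$. Let $m_\Pi$ and $r_\Pi$ be the conditional means of $m$ and $r$ given $\Pi^\top x$ under $P$.

**Lemma 1.** *Under Assumption 1, $h$ is smooth and strongly concave with maximum 1. The functions $p_\Pi/h^\nu$, $r_\Pi$ and $m_\Pi$ are smooth up to the boundary of $D$, and the first two are bounded away from zero. All bounds are uniform in $\Pi$.*

*Proof.* Appendix A.1.

Exact matching on $\Pi^\top x$ would estimate $\mu_\Pi=\int m_\Pi(\Pi^\top x)\,dQ$. Since $\mu-\mu_\Pi=\int(r-r_\Pi)(m-m_\Pi)\,dP$, the Cauchy–Schwarz inequality gives

$$|\mu_\Pi-\mu|\le C\operatorname{dist}(a^*,\operatorname{span}\Pi)\tag{2}$$

whenever $\pi^A$ or $m$ is a Lipschitz function of $a^{*\top}x$. We call such an $a^*$ a *correct slope*. Inequality (2) is the usual double robustness.

The next lemma controls the sampling error for all parameters at once. The scores may therefore be fitted on the data being matched.

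**Lemma 2.** *Let Assumptions 1–2 hold. Let $Z_\theta:\mathbb X\to\mathbb R^l$ be uniformly bounded and uniformly Lipschitz in $\theta\in\Theta_n$, where $\Theta_n$ lies in a fixed bounded Euclidean set.*

*(i) If the distance from each $Z_\theta(x)$ to a donor's score has no atoms, then $\hat\mu(\theta)-\bar\mu(\theta)=O_p(n^{-1/2})$ along every deterministic sequence of parameters.*

*(ii) Suppose that, for all $\theta\in\Theta_n$, $x\in\mathbb X$, $s\geq0$ and $\eta>0$,*

$$P\big\{x':\big|\,|Z_\theta(x')-Z_\theta(x)|-s\,\big|\le\eta\big\}\le Cn\sqrt\eta.\tag{3}$$

*Then $\sup_{\Theta_n}|\hat\mu(\theta)-\bar\mu(\theta)|=O_p(\epsilon_n)$ and $\sup_{\Theta_n}\max_j\bar K_j=O_p(M+\log n)$.*

*Proof.* Appendix A.2.

Condition (3) holds if the squared distance, as a function of $x'$, has second derivative at least $c/n^2$ along some fixed direction. Indeed, each line in that direction then meets the set in (3) in length at most $Cn\sqrt\eta$.

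It remains to find the matching bias $\bar\mu(\theta)-\mu_\Pi$. For the scores (1), write

$$e=a/|a|,\qquad b=\rho e+wu,\qquad u\perp e,\quad|u|=1,\quad w\ge0 .$$

Thus $w$ is the sine of the angle between the slopes. Taking the direction $u$ shows that (3) holds when $w\ge1/n$. Put $\Pi=(e,u)$, $(t,v)=\Pi^\top x$ and $F(t)=\tau\Lambda(a_0+|a|t)$. Define

$$H(\gamma,u)=\iint_D\Big(F'(t)+\frac1{F'(t)}\Big)\,\partial_v\big(r_\Pi\,\partial_vm_\Pi\big)\,dv\,dt,\qquad \kappa=\frac{k-2}{4\pi(k+2)} .$$

**Theorem 1.** *Let Assumptions 1–2 hold and put $L=nw/(M+1)$. Uniformly over $\theta$ and $M$ with $L\ge1$,*

$$\bar\mu(\theta)-\mu_\Pi=-\kappa H(\gamma,u)\,\frac{\log L}{L}+O\Big(\frac{1+w\log L}{L}\Big).$$

*If $w=0$, then $\bar\mu(\theta)-\mu_e=O(M/n)$.*

*Proof.* Appendix A.3.

Theorem 1 shows that double robustness is not uniform, even with known scores. Fix $M$, a correct propensity score, and a direction $u$ with $H\ne0$. Let $w\to0$ while $L$ stays above a large constant. In this range, Lemma 2(i) shows that DSM is root-$n$ consistent if and only if $w\gtrsim\log n/\sqrt n$. It is inconsistent if $L$ stays bounded. At $w=0$ it is root-$n$ consistent again.

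## 3. Making Inferences with a Redundant Score

**Assumption 3.** The fitted parameters satisfy $(\hat\gamma,\hat b)\to_p(\tilde\gamma,\tilde b)$, with $\tilde\gamma$ interior to its parameter set. The limit $\tilde a$ is a correct slope for $\pi^A$, $\hat a-\tilde a=O_p(n^{-1/2})$, and $(\hat\beta_0,\hat\beta)=O_p(1)$.

The scores may be fitted on $S_A$ and $S_B$ or on independent data.

### 3.1. Two Scores

Suppose that the limiting slopes are parallel. Asymptotically normal fits then satisfy

$$\sqrt n\,\hat w\hat u=\sqrt n\,\{\hat b-(\hat b^\top\hat e)\hat e\}\Rightarrow\xi,\tag{4}$$

where $\xi$ is a normal vector orthogonal to $\tilde a$.

**Theorem 2.** *Let Assumptions 1–3 and (4) hold, with $\xi\neq0$ almost surely. Let $M=o(\sqrt n)$ and $L_n=\sqrt n/(M+1)$. Then*

$$\frac{L_n}{\log L_n}\big(\hat\mu(\hat\theta)-\mu\big)\Rightarrow-\kappa\,\frac{H(\tilde\gamma,\xi/|\xi|)}{|\xi|},$$

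*and the same holds for $\hat\mu^d$. If the limit is almost surely nonzero, the coverage of the wild bootstrap interval tends to zero.*

*Proof.* Appendix A.4.

The rate is $\log n/\sqrt n$ for fixed $M$. For $M\asymp n^\alpha$ with $\alpha<1/2$ it is $n^{\alpha-1/2}\log n$, although such an $M$ leaves a bias of $o(n^{-1/2})$ at any fixed positive angle. If $\xi$ is nondegenerate on $\tilde a^\perp$ and $H\not\equiv0$, integration in polar coordinates shows that the limit exceeds $s$ in absolute value with probability of order $s^{-(k-1)}$. For $k=3$ its variance is infinite.

Exact parallelism is not needed. Adding $n^{-1/2}$ times a linear function of $x$ to $y$ shifts the mean of $\xi$, while changing $\mu$ and every $\hat\mu(\theta)$ by $O(n^{-1/2})$. The theorem thus covers local sequences of the kind used for weak instruments (Staiger & Stock, 1997).

### 3.2. Three Scores

Now let $\tilde b$ *not* be parallel to $\tilde a$, so that DSM itself behaves well. Suppose an analyst is unsure which covariates drive selection, fits two propensity models, and matches on

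$$Z_\theta(x)=\big(f_{\gamma_1}(x),\,f_{\gamma_2}(x),\,b^\top x\big).\tag{5}$$

If both models are correct, both fits converge to the same $\tilde\gamma$. Joint asymptotic normality then gives

$$\sqrt n(\hat\gamma_2-\hat\gamma_1)\Rightarrow\xi,\tag{6}$$

with $\xi$ centered normal and possibly singular. Define

$$U(x)=\big(\sqrt2f_{\tilde\gamma}(x),\,\tilde b^\top x\big),\qquad V_\xi(x)=\xi^\top\partial_\gamma f_{\tilde\gamma}(x)/\sqrt2 .$$

These are the coordinates along and across the layer. Let $\lambda(x)$ be $\pi$ times the $P$-density of $U$ at $U(x)$. Let $E_x$ and $\mathrm{Cov}_x$ refer to $x'\sim P$ conditioned on $U(x')=U(x)$, and put

$$\Delta=\{V_\xi(x')-V_\xi(x)\}^2,\qquad A_x(s)=\lambda(x)E_x(s-\Delta)_+,\qquad \Psi(s)=\frac{e^{-s}}M\sum_{j=0}^{M-1}\frac{s^j}{j!}.$$

The limiting bias and an associated quadratic form are

$$\mathcal B(\xi)=\int\!\!\int_0^\infty\lambda(x)\,\Psi(A_x(s))\,\mathrm{Cov}_x\big(m(x'),\mathbf 1\{\Delta<s\}\big)\,ds\,dQ(x),$$

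$$\mathcal C(\xi)=\int\lambda(x)\,\mathrm{Cov}_x\big(m(x'),\{V_\xi(x')-E_xV_\xi\}^2\big)\,dQ(x).$$

**Theorem 3.** *Let Assumptions 1–2 hold, and let Assumption 3 hold for both propensity fits. Suppose that $\tilde b$ is not parallel to $\tilde a$, that (6) holds, and that $M$ is fixed. Then matching on (5) gives*

$$\hat\mu(\hat\theta)\Rightarrow\mu+\mathcal B(\xi),\qquad\hat\mu^d\Rightarrow\mu+\mathcal B(\xi).$$

*Unless $\mathcal C$ vanishes identically on the support of $\xi$, we have $\mathcal B(\xi)\ne0$ almost surely. Both estimators are then inconsistent, and the coverage of the wild bootstrap interval tends to zero.*

*Proof.* Appendix A.5.

The exception is a linear restriction on $m$. It is a proper restriction whenever $V_\xi$ is not a function of $U$, as one sees by taking $m$ close to $\{V_\xi-E[V_\xi|U]\}^2$. Inconsistency is generic in this sense. If the prognostic model is correct, the limits in Theorems 2 and 3 carry no bias. Thus the propensity score fails to protect the estimator in the case where that protection is needed.

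### 3.3. Orthogonalized Estimator

The balance property depends only on the span of the slopes, so their angles can be discarded.

**Step-1** Fit $l$ score models, where $2\le l\le k$.

**Step-2** Choose $\hat\Pi$ with $l$ orthonormal columns whose span contains all the fitted slopes.

**Step-3** Match on $\hat\Pi^\top x$, and let $\hat\mu^\perp$ be the weighted mean of the imputations.

For covariates with identity covariance, this is Mahalanobis matching on the linear indices.

**Theorem 4.** *Let Assumptions 1–2 hold, and let one fitted slope be within $O_p(n^{-1/2})$ of a correct slope. Whatever the angles between the slopes,*

$$\hat\mu^\perp-\mu=O_p\big(\epsilon_n+(M/n)^{2/l}\log n\big).$$

*If the slopes are fitted on independent data, $\epsilon_n$ can be replaced by $n^{-1/2}$.*

*Proof.* Appendix A.6.

With independent fits and fixed $M$, this restores the root-$n$ rate for two and three scores. Independent fitting alone does not, because Theorems 2 and 3 allow it.

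## 4. Examples

In both examples $x$ is uniform on the unit ball and $\pi^A=\Lambda(x_1)$, with $\Lambda$ logistic. We take $N_B=n$ and $d_i=2$. The noise $\varepsilon$ is independent of $x$, bounded, centered and nondegenerate. As in Kalay (2021), the scores are fitted by least squares and by the pseudo-likelihood of Chen, Li, and Wu (2020). These are smooth convex M-estimation problems, so the fits and their sample standard deviations are jointly asymptotically normal.

### 4.1. A Prognostic Score that Repeats the Propensity Score

Let $y=x_1+|x|^2+\varepsilon$. By symmetry, the limiting least squares slope lies on the first axis. It is nonzero because

$$\mathrm{Cov}_P(x_1,|x|^2)=\mathrm{Cov}_Q\big(x_1\tanh(x_1/2),|x|^2\big)>0.$$

The vector $\xi$ in (4) is invariant under rotations about that axis, and the noise makes it nondegenerate. For every $u$,

$$m_\Pi=t+t^2+v^2+\tfrac{k-2}{k}(1-t^2-v^2),\qquad r_\Pi=\frac1{2\Lambda(t)} .$$

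Hence $\partial_v^2m_\Pi=4/k$, and $H$ is a positive constant. For fixed $M$, Theorem 2 gives

$$\frac{\sqrt n}{\log n}\big(\hat\mu(\hat\theta)-\mu\big)\Rightarrow-\frac{c\,(M+1)}{\chi_{k-1}},\qquad c>0 .$$

Assumptions 1–5 of Kalay (2021) hold here, and the probability sample mean $\mu_B$ differs from $\mu$ by $O_p(n^{-1/2})$. Theorems 1 and 2 of that paper therefore need a further condition.

Small angles also occur in standard designs. In that paper's linear simulation, the two true indices have correlation about $0.98$, although its covariates fall outside Assumption 1.

### 4.2. Two Correct Propensity Models

Let $y=x_2+x_3^2+\varepsilon$. The limiting prognostic slope has the form $(\beta_1,1,0,\dots,0)$, so conditioning on $U$ is conditioning on $(x_1,x_2)$. Fit one propensity model without $x_3$ and one with all the covariates. Both are correct. DSM with either one has error $O_p(\epsilon_n)$ for fixed $M$, by (2), Lemma 2 and Theorem 1.

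The limiting Hessian has no entries linking $x_3$ with the other regressors. The scaled difference of the two slopes therefore converges to $(0,0,\xi_3,0,\dots,0)$, with $\xi_3$ nondegenerate normal. Thus $V_\xi-E[V_\xi|U]=c\,\xi_3\Lambda'(x_1)x_3$, and

$$\mathcal C(\xi)=c^2\xi_3^2\int\lambda(x)\,\Lambda'(x_1)^2\,\mathrm{Var}(x_3^2\mid x_1,x_2)\,dQ>0\quad\text{almost surely}.$$

By Theorem 3, using both correct models together gives an inconsistent estimator.

## 5. Conclusion

The number of matching variables does not determine the matching bias when those variables are estimated and partly redundant. A redundant second score can cost the root-$n$ rate, and a redundant third score can cost consistency. De-biasing with the working prognostic model repairs neither. The indices should be orthogonalized, rather than only standardized one at a time.

Our proofs cover linear indices, bounded outcomes and smooth, strongly convex supports. The results are asymptotic, and for fixed $M$ the loss in Theorem 2 grows only logarithmically. We have not constructed intervals for the orthogonalized estimator that are valid uniformly in the angle.

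## Appendix A. Proofs

### A.1. Lemma 1

The case $l=k$ is immediate, so let $l<k$. The minimizer $x^*(z)$ of $\Phi$ on the fiber $\{\Pi^\top x=z\}$ is smooth by the implicit function theorem. Partial minimization preserves strong convexity. This proves the claims about $h$.

For a unit vector $\sigma\perp\operatorname{span}\Pi$, write $\Phi(x^*+s\sigma)+h=s^2\Upsilon(s,\sigma)$, with $\Upsilon$ smooth and positive. The map $s\mapsto s\sqrt\Upsilon$ has a positive derivative. Its inverse has the form $\varrho\mapsto\varrho\,s_1(\varrho,\sigma)$, where $s_1$ is smooth and positive and $s_1(-\varrho,-\sigma)=s_1(\varrho,\sigma)$.

In polar coordinates, the integral of a smooth $\psi$ over the part of the fiber in $\mathbb X$ is

$$\varrho^{k-l}\int\!\!\int_0^1\psi(x^*+\alpha\varrho s_1\sigma)\,s_1^{k-l}\alpha^{k-l-1}\,d\alpha\,d\sigma\qquad\text{at }\varrho=\sqrt h .$$

The double integral is smooth and even in $\varrho$, and hence smooth in $\varrho^2=h$ (Whitney, 1943). It is positive when $\psi$ is positive. Apply this to the density of $P$ multiplied by $1$, $r$ and $m$, and take ratios. Everything depends smoothly on an orthogonal completion of $\Pi$, so compactness gives uniformity. ∎

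We record three consequences. First, $H$ is continuous. Second, concavity gives

$$h\ge h(z)/2\ \text{ on }\ z+\tfrac12(D-z)\quad(z\in D),\qquad \operatorname{vol}\{0\le h\le\delta\}\le C\delta.\tag{A.1}$$

Third, when $l=2$ the convex curve $\{h=\delta\}$ has length at most $C\sqrt{1-\delta}$, and $|\nabla h|\ge c\sqrt{1-\delta}$ on it. The coarea formula then gives, for $\psi\ge0$,

$$\int_D\psi(h)\,dz\le C\int_0^1\psi(\delta)\,d\delta.\tag{A.2}$$

### A.2. Lemma 2

We use Theorem 4.1 of Pinelis (1994). For martingale differences $X_j$ and $q\ge2$, it states that

$$\Big\|\sum X_j\Big\|_q\le C\sqrt q\,\Big\|\sum E[X_j^2|\mathcal F_{j-1}]\Big\|_{q/2}^{1/2}+Cq\,\big\|\max_j|X_j|\big\|_q.\tag{A.3}$$

Replacing $\hat N$ by $N_BE[d]$ changes $\hat\mu(\theta)$ by $O_p(n^{-1/2})$ uniformly in $\theta$, so we make this replacement.

For (ii), divide $\Theta_n$ into polynomially many cells of diameter at most $n^{-8}$. Fix a cell $\Theta_0$ and a point $\theta_0$ in it. For (i), take $\Theta_0=\{\theta_0\}$. Let $y^+(x)$ and $y^-(x)$ be the supremum and infimum of $\hat y_\theta(x)$ over $\Theta_0$, and put $Y^\pm=\int y^\pm dQ$. Distances below refer to $Z_{\theta_0}$.

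*Step 1: Catchment areas.* Let $G(x,x')$ be the $P$-mass of the closed ball centered at $x$ and passing through $x'$. For fixed $x$, the $G(x,x_j)$ are independent uniform variables. Let $\omega(x)$ be their $(M+1)$th smallest value plus $1/n$. Put

$$\mathcal A(x')=\{x:G(x,x')\le\omega(x)\},\qquad\bar\omega=\sup_x\omega(x),\qquad\Gamma=\int\omega^2dP .$$

Suppose that $x'$ is a match of $x$ for some $\theta\in\Theta_0$, either in the sample or after one donor is replaced by $x'$. Its distance from $x$ then exceeds the original $(M+1)$th smallest distance by at most $Cn^{-8}$, and by nothing in case (i). By (3), $x\in\mathcal A(x')$ for large $n$.

Following Stone (1977), cover $\mathbb R^l$ by finitely many cones with vertex $Z_{\theta_0}(x')$ and angular diameter at most $60^\circ$. If $x_1,x_2$ lie in one cone and $x_2$ is the nearer to $x'$, then $x_2$ lies in the ball centered at $x_1$ through $x'$. Integrating over such pairs in $\mathcal A(x')$ gives $P(\mathcal A(x'))^2\le C\int_{\mathcal A(x')}\omega\,dP$. Hence

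$$P(\mathcal A(x'))\le C\bar\omega,\qquad\int P(\mathcal A(x'))^2\,dP(x')\le C\Gamma.\tag{A.4}$$

Delete donor $j$, and then insert a donor at $x'$. The insertion changes $y^\pm$ by at most $C/M$, and only on $\mathcal A(x')$. Since $Q\le CP$, it changes $Y^\pm$ by at most $CP(\mathcal A(x'))/M$. By (A.4), the variance of $Y^\pm$ over donor $j$ alone is at most $C\Gamma/M^2$.

The moments of uniform order statistics give $E\Gamma\le C(M/n)^2$. The Efron–Stein inequality now yields $\mathrm{Var}(Y^\pm)\le C/n$. Averaging over $S_B$ adds a variance of $O(1/n)$, which proves (i).

*Step 2: High moments.* Let $q=K\log n$, with $K$ a large constant. The relative deviation inequality (Anthony & Shawe-Taylor, 1993) states that

$$\Pr\Big\{\sup_B\frac{P(B)-P_n(B)}{\sqrt{P(B)}}>\eta\Big\}\le4\mathcal S(2n)e^{-n\eta^2/4}.$$

Here $P_n$ is the empirical law and $\mathcal S$ is the growth function, which is polynomial for balls. Thus, for $s\ge2M/n$, the probability that some ball of mass above $s$ contains at most $M$ donors is at most $Cn^Ce^{-ns/16}$. It follows that $\|\bar\omega\|_{3q}\le C(M+\log n)/n$.

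We claim that $\|\Gamma\|_q\le C(M/n)^2$. For $M\ge\log n$ this follows from $\Gamma\le\bar\omega^2$. For $M<\log n$, replacing one donor changes $\omega$ only on the catchment areas of the old and the new donor. By (A.4), $\Gamma$ changes by at most $C(\bar\omega+\bar\omega')^3$, where the prime refers to the new sample. Applying (A.3) to the Doob martingale gives

$$\|\Gamma-E\Gamma\|_q\le Cq\sqrt n\,(\log n/n)^3=o(n^{-2}),$$

which proves the claim.

By Step 1 and Jensen's inequality, the Doob differences of $Y^\pm$ satisfy $E[X_j^2|\mathcal F_{j-1}]\le CM^{-2}E[\Gamma|\mathcal F_{j-1}]$ and $\|X_j\|_q\le C\|\bar\omega\|_q/M$. Since $n^{1/q}$ is bounded, (A.3) gives $\|Y^\pm-EY^\pm\|_q\le C\epsilon_n$.

Apply Markov's inequality, and then Hoeffding's inequality to $S_B$ given $S_A$. With probability $1-O(n^{-K})$, the weighted means of $y^\pm(x_i)$ are within $C\epsilon_n$ of $EY^\pm$.

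*Step 3: Uniformity.* We have $y^+(x)=y^-(x)$ unless two donor distances from $x$ differ by at most $Cn^{-8}$. By (3), this has probability at most $n^2\cdot Cn^{-3}$. Hence $EY^+-EY^-\le C/n$. On $\Theta_0$, $\hat\mu(\theta)$ lies between the weighted means of $y^\pm$, and $\bar\mu(\theta)$ lies between $EY^\pm$. A union bound over the cells proves the first claim of (ii).

Finally, $\bar K_j\le C\,\#\{i:x_i\in\mathcal A(x_j)\}$ throughout $\Theta_0$. Given $S_A$, this count is binomial with mean at most $Cn\bar\omega$. The moment bound for $\bar\omega$, Chernoff's inequality and a union bound prove the second claim. ∎

### A.3. Theorem 1

We drop the subscript $\Pi$ from $p,r,m$. Fix a recipient $z=(t,v)$ with $\delta=h(z)>0$. Choose one of its $M$ matches at random, and let $z'$ be its coordinates. Then

$$\bar\mu(\theta)-\mu_\Pi=\int_DE[m(z')-m(z)]\,r(z)p(z)\,dz .$$

Let $W$ be $n/(M+1)$ times the mass of the score ball centered at $z$ through $z'$. This mass is a random one of the $M$ smallest of $n$ uniform variables. Hence

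$$EW=\frac n{2(n+1)},\qquad\Pr(W\ge s)\le Ce^{-cs}.\tag{A.5}$$

*Step 1: Local coordinates.* Modify $F$ outside the range of $t$ so that $c\le F'\le C$ on $\mathbb R$ and its next two derivatives are bounded. Define $T(\zeta)=(t',v')$ by

$$t'=F^{-1}\big(F(t)+w\zeta_1\big),\qquad v'=v+\zeta_2-\rho\,(t'-t)/w .$$

The scores at $T(\zeta)$ and at $z$ differ by exactly $w\zeta$. The first two derivatives of $T$ are bounded uniformly in $w$, and

$$J=\nabla T(0)=\begin{pmatrix}w/F'(t)&0\\-\rho/F'(t)&1\end{pmatrix}.$$

In these coordinates the donors have density $w\tilde p(\zeta)$, where $\tilde p(\zeta)=p(T(\zeta))/F'(t')$. Let $S=|T^{-1}(z')|$. Then $|m(z')-m(z)|\le C\min(S,1)$. Fix a small $c_0\le1$ such that $h(T(\zeta))\in[\delta/2,2\delta]$ whenever $|\zeta|\le c_0\delta$.

*Step 2: Distant matches.* We show that the event $S>c_0\delta$ contributes $O(1/L)$.

Let $I(t)$ be the length of the vertical chord of $D$ at $t$, and let $s\le1$. The set $T(\{|\zeta|\le s\})$ contains the box $\{|t'-t|\le cws,\ |v'-v|\le cs\}$. Choose $z''\in D$ with $|t''-t|\ge c$. Consider the triangle with vertices

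$$z,\qquad z+c\min(s,I(t))\,(0,\pm1),\qquad z+cws\,(z''-z),$$

where the sign points toward the farther end of the chord. For small $c$ it lies both in the box and in $z+\frac12(D-z)$. Its area is at least $cws\min(s,I(t))$, and $p\ge c\delta^\nu$ on it by (A.1). Thus (A.5) gives

$$\Pr(S>s)\le C\exp\{-cL\delta^\nu s\min(s,I(t))\}.$$

Also,

$$\min(S,1)\mathbf 1\{S>c_0\delta\}\le2\int_{c_0\delta/2}^1\mathbf 1\{S>s\}\,ds.$$

The contribution of distant matches is therefore at most

$$C\int_0^1\!\!\int_{0\le h\le2s/c_0}h^\nu e^{-cLh^\nu s^2}\,dz\,ds+C\int_0^1\!\!\int_{D\cap\{I(t)<s\}}h^\nu e^{-cLh^\nu sI(t)}\,dz\,ds .$$

In the first term, use (A.2) and substitute $\delta=s\eta$. This gives the bound

$$C\int_0^{2/c_0}\!\!\int_0^\infty\eta^\nu s^{\nu+1}e^{-cL\eta^\nu s^{\nu+2}}\,ds\,d\eta\le C/L.$$

In the second term the integrand is at most $C/(LsI(t))$, so its integral over $v$ is at most $C/(Ls)$. The function $I$ is concave with maximum at least $c$, so $\{t:I(t)<s\}$ has length at most $Cs$. This term is also at most $C/L$.

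*Step 3: Close matches.* Put $\delta_L=L^{-1/(\nu+2)}$. Recipients with $\delta\le\delta_L$ and $S\le c_0\delta$ contribute at most $C\int_0^{\delta_L}\delta^{\nu+1}d\delta\le C/L$. So let $\delta>\delta_L$. For $|\zeta|\le c_0\delta$, Lemma 1 gives

$$\frac{\tilde p(\zeta)}{\tilde p(0)}=1+\zeta^\top\nabla\log\tilde p(0)+O\Big(\frac{|\zeta|^2}{\delta^2}\Big),\qquad\nabla\log\tilde p(0)=\frac\nu\delta J^\top\nabla h+O(1),$$

$$m(T(\zeta))-m(z)=\nabla m^\top J\zeta+O(|\zeta|^2).$$

Given $S=s$, the point $\zeta$ has density proportional to $\tilde p$ on the circle of radius $s$. The uniform means of $\zeta$ and $\zeta\zeta^\top$ on this circle are $0$ and $s^2/2$ times the identity. Hence, on $S\le c_0\delta$,

$$E[m(z')-m(z)\mid S]=\frac{\nu S^2}{2\delta}\nabla m^\top JJ^\top\nabla h+O\Big(S^2+\frac{S^3}{\delta^2}\Big).$$

Let $R^2=1/(\pi L\tilde p(0))\asymp1/(L\delta^\nu)$. Integrating $\tilde p$ over the disc gives $S^2=R^2W\{1+O(S^2/\delta^2)\}$ on $S\le c_0\delta$. On $S>c_0\delta$ we have $W\ge c\delta^2/R^2$, so

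$$E[W;\,S>c_0\delta]\le C(R/\delta)\,EW^{3/2}\le CR/\delta .$$

Using (A.5) and $n\delta\ge1$, we obtain

$$E[m(z')-m(z);\,S\le c_0\delta]=\frac{\nu R^2}{4\delta}\nabla m^\top JJ^\top\nabla h+O\Big(R^2+\frac{R^3}{\delta^2}\Big).$$

Multiply by $rp$, and note that $pR^2=F'/(\pi L)$. By (A.2), the error integrates to at most

$$\frac CL\int_{\delta_L}^1\big(1+L^{-1/2}\delta^{-2-\nu/2}\big)\,d\delta\le\frac CL .$$

With the vector field $\mathcal V=rF'JJ^\top\nabla m$, we have shown that

$$\bar\mu(\theta)-\mu_\Pi=\frac\nu{4\pi L}\int_{h>\delta_L}\mathcal V^\top\nabla\log h\,dz+O(1/L).$$

*Step 4: The logarithm.* The function $\log(h/\delta_L)$ vanishes on $\{h=\delta_L\}$. By the divergence theorem and (A.2), the last integral equals

$$-\int_{h>\delta_L}\log(h/\delta_L)\operatorname{div}\mathcal V\,dz=-\frac{\log L}{\nu+2}\int_D\operatorname{div}\mathcal V\,dz+O(1).$$

Since $\rho^2=1-w^2$, the matrix $F'JJ^\top$ equals $\operatorname{diag}(0,F'+1/F')+O(w)$ in the $C^1$ norm. Thus $\int_D\operatorname{div}\mathcal V=H+O(w)$. Finally $\nu/(\nu+2)=(k-2)/(k+2)$, which gives the expansion.

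*Step 5: The case $w=0$.* Take $\Pi=e$, so that $l=1$. The score distance is comparable to $|t'-t|$. By (A.1) and (A.5), $\Pr(|t'-t|>s)\le C\exp(-cn\delta^\nu s/M)$. Hence $p(t)\,E|t'-t|\le CM/n$. Since $m_e$ is Lipschitz, the bias is $O(M/n)$. ∎

### A.4. Theorem 2

Put $\hat L=n\hat w/(M+1)$. By (4), $(\hat L/L_n,\hat u)\Rightarrow(|\xi|,\xi/|\xi|)$. In particular, $\log\hat L/\log L_n\to_p1$, and $\hat L\ge1$ with probability tending to one. Lemma 2(ii), Theorem 1 and (2) give

$$\hat\mu(\hat\theta)-\mu=-\kappa H(\hat\gamma,\hat u)\frac{\log\hat L}{\hat L}+O_p(L_n^{-1}+\epsilon_n).$$

The function $s\log(\sqrt n/s)$ increases as long as $\log(\sqrt n/s)\ge1$. Hence $(M+1)\log L_n\ge\frac12\log n$ for large $n$, and the remainder is $o_p(\log L_n/L_n)$. The continuous mapping theorem gives the limit.

For the de-biased estimator, let $\hat\mu^x$ be the matching estimator with the vector $x$ as outcome. Then

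$$\hat B_M=|\hat\beta|\,\hat b^\top\Big\{\hat\mu^x(\hat\theta)-\int x\,dQ\Big\}+O_p(n^{-1/2}).$$

Apply Lemma 2 and Theorem 1 to each coordinate of $x$, and use linearity in the outcome. For the outcome $b^\top x$ we have $m_\Pi=\rho t+wv$, so $\mu_\Pi=\int b^\top x\,dQ$ and $H=O(w)$. Therefore $\hat B_M=O_p(L_n^{-1}+\epsilon_n)$, which is negligible.

Since $\sum_j\bar K_j=M\hat N$, the conditional variance of $\hat q$ is at most

$$O_p(1)\,\frac{1+\max_j\bar K_j/M}{\hat N}=O_p(\epsilon_n^2).\tag{A.6}$$

By Chebyshev's inequality, both endpoints of the interval are within $O_p(\epsilon_n)$ of $\hat\mu^d$. If the limit is almost surely nonzero, then $|\hat\mu^d-\mu|/\epsilon_n\to_p\infty$, and the coverage tends to zero. ∎

### A.5. Theorem 3

*Step 1: Reduction to the mean.* Take a direction orthogonal to $\tilde a$ but not to $\tilde b$. For $\theta$ near its limit, the third score in (5) is linear in this direction, with slope bounded away from zero. The first two scores have arbitrarily small first and second derivatives in this direction. Hence (3) holds, and Lemma 2 gives $\hat\mu(\hat\theta)=\bar\mu(\hat\theta)+o_p(1)$.

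By the extended continuous mapping theorem, it suffices to prove $\bar\mu(\theta_n)\to\mu+\mathcal B(\xi)$ along deterministic sequences with

$$\gamma_{1n}\to\tilde\gamma,\qquad b_n\to\tilde b,\qquad\sqrt n(\gamma_{2n}-\gamma_{1n})\to\xi .$$

*Step 2: Small balls.* Put $U_n=(\sqrt2f_{\gamma_{1n}},b_n^\top x)$ and $V_n=\sqrt{n/2}\,(f_{\gamma_{2n}}-f_{\gamma_{1n}})$. Then $V_n\to V_\xi$ uniformly. Fix $x$ in the interior of $\mathbb X$ and set $\zeta=\sqrt n\{U_n(x')-U_n(x)\}$. Completing the square gives

$$D_n(x'):=n|Z_{\theta_n}(x')-Z_{\theta_n}(x)|^2=\big|\zeta+\big(V_n(x')-V_n(x),0\big)\big|^2+\{V_n(x')-V_n(x)\}^2 .$$

Let $x'_\perp$ be the component of $x'$ orthogonal to $\tilde a$ and $\tilde b$. For large $n$, the maps $x'\mapsto(U_n(x'),x'_\perp)$ are diffeomorphisms onto their images, and their inverses converge locally in $C^1$.

Change variables to $(\zeta,x'_\perp)$. Because $\zeta$ is two-dimensional, this contributes a factor $1/n$. Both variables are bounded on $\{D_n\le s\}$. For almost every $x'_\perp$ in the fiber, the limiting range of $\zeta$ is a disc of area $\pi(s-\Delta)_+$. Dominated convergence therefore gives, for continuous $\psi$,

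$$n\int\psi(x')\mathbf 1\{D_n(x')\le s\}\,dP(x')\to\lambda(x)\,E_x[\psi(x')(s-\Delta)_+].\tag{A.7}$$

In particular, $A_n(s):=nP(D_n\le s)\to A_x(s)$. The convergence is locally uniform, because the functions are monotone and the limit is continuous.

*Step 3: The limiting imputation.* A donor is matched when fewer than $M$ others are nearer. Hence

$$E\hat y_{\theta_n}(x)=\frac nM\int m(x')\Pr\big\{\mathrm{Bin}\big(n-1,A_n(D_n(x'))/n\big)<M\big\}\,dP(x').$$

On $\{D_n\le K\}$, the probability differs from $M\Psi(A_x(D_n))$ by $o(1)$ uniformly. The remaining part of the expression is at most $C\Pr\{\mathrm{Bin}(n,A_n(K)/n)<M\}$ in absolute value. This vanishes as $n\to\infty$ and then $K\to\infty$. Applying (A.7) to the positive and negative parts of $m$ yields

$$E\hat y_{\theta_n}(x)\to\int_0^\infty\lambda(x)\Psi(A_x(s))\,E_x[m(x')\mathbf 1\{\Delta<s\}]\,ds .$$

We have $A_x'(s)=\lambda(x)E_x\mathbf 1\{\Delta<s\}$ almost everywhere, and $\int_0^\infty\Psi=1$. The limit therefore equals $E_xm$ plus the inner integral in $\mathcal B(\xi)$. Integrate over $Q$ by bounded convergence. By (2), $\int E_xm\,dQ=\mu$, so the limit of $\bar\mu(\theta_n)$ is $\mu+\mathcal B(\xi)$.

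For the outcome $\tilde b^\top x$, which is a function of $U$, the corresponding $\mathcal B$ vanishes. Since $\hat b\to_p\tilde b$, it follows that $\hat B_M\to_p0$. Thus $\hat\mu^d$ has the same limit.

*Step 4: The bias is nonzero.* For $\alpha>0$, rescaling $s$ gives

$$\alpha^{-2}\mathcal B(\alpha\xi)=\int\!\!\int_0^\infty\lambda(x)\,\Psi(\alpha^2A_x(s))\,\mathrm{Cov}_x\big(m,\mathbf 1\{\Delta<s\}\big)\,ds\,dQ,$$

where $A_x$ and $\Delta$ are computed at $\xi$. The covariance vanishes for $s>C|\xi|^2$, $\lambda$ is bounded, and $\Psi$ is entire. The right side is therefore an entire function of $\alpha$. Its value at zero is

$$-\frac1M\int\lambda(x)\,\mathrm{Cov}_x(m,\Delta)\,dQ=-\frac{\mathcal C(\xi)}M .$$

For the last equality, note that $P$ and $Q$ have the same conditional law given $U$. Averaging $\Delta$ over $x$ in a fiber gives $\{V_\xi(x')-E_xV_\xi\}^2$ plus a constant.

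Suppose the quadratic form $\mathcal C$ does not vanish identically on the linear support of $\xi$. It is then nonzero in almost every direction of that support. Along each such ray, $\mathcal B$ has at most countably many zeros. Given its direction, the length of $\xi$ has a density. Hence $\mathcal B(\xi)\ne0$ almost surely. The bound (A.6) still applies, so the coverage tends to zero. ∎

### A.6. Theorem 4

Fix $\Pi$ and a recipient $z\in D$ with $\delta=h(z)>0$. Let $z'$ be a random one of its matches, $S=|z'-z|$ and $L=n/(M+1)$.

For $s\le\operatorname{diam}D$, the ball of radius $s$ about $z$ contains $z+cs(D-z)$. By (A.1), its mass is at least $c\delta^\nu s^l$. Thus (A.5) gives $ES^2\le C(L\delta^\nu)^{-2/l}$. Since $l\ge2$, it follows that $p_\Pi(z)\,ES^2\le CL^{-2/l}$.

On $S\le c_0\delta$, the density of $z'$ on its sphere is the uniform density times $1+O(S/\delta)$. Taylor's theorem gives

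$$E[m_\Pi(z')-m_\Pi(z)\mid S]=O(S^2/\delta).$$

On $S>c_0\delta$, the same bound follows from Lipschitz continuity. By the volume bound in (A.1), the matching bias is at most

$$C\int_D\min\big(1,L^{-2/l}/h\big)\,dz\le CL^{-2/l}\log n,$$

uniformly in $\Pi$.

The scores $\Pi^\top x$ satisfy (3), so Lemma 2(ii) and (2) prove the first claim. For independent fits, condition on $\hat\Pi$ and use the uniform variance bound from the proof of Lemma 2(i). ∎
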